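# Exact Kobayashi-type estimates and a criterion for asymptotic equivalence for nonautonomous accretive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest possible distance, over all real Banach spaces, between two finite inexact proximal sequences generated by time-dependent m-accretive operators. The data are the stepsizes and bounds on the time-dependence, the initial conditions and the errors. The value is given by a recursion, never exceeds the estimate of Alvarez and Peypouquet, and is attained in a finite-dimensional $\ell^\infty$ space for every choice of the data. For families that are continuous in a resolvent metric, we also estimate the distance between an exact proximal sequence and a trajectory of $\dot x+A(t)x\ni0$. This estimate is attained whenever the bound on the time-dependence is a bounded function. Finally, for nonsummable stepsizes $\lambda_n$ and a nonzero concave modulus $\omega$, the discrete and continuous systems are asymptotically equivalent for all families with modulus $\omega$ in all Banach spaces if, and only if, $\sum_n\lambda_n\,\omega\big((\sum_{j\ge n}\lambda_j^2)^{1/2}\big)<\infty$.

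*2020 Mathematics Subject Classification.* 47H06, 47J35, 65J08.

*Key words and phrases.* Accretive operators, proximal iterations, nonautonomous differential inclusions, almost-orbits.

## 1. Introduction

Solutions of the differential inclusion
$$\dot x+A(t)x\ni0,\tag{1.1}$$
where each $A(t)$ is m-accretive in a Banach space, are usually constructed as limits of proximal iterations. This calls for estimates of the distance between two sequences satisfying
$$\frac{x_k-x_{k-1}}{\lambda_k}+A_kx_k\ni\varepsilon_k,\qquad \frac{\hat x_l-\hat x_{l-1}}{\hat\lambda_l}+\hat A_l\hat x_l\ni\hat\varepsilon_l.\tag{1.2}$$

In the autonomous case, Crandall and Liggett [9] treated constant stepsizes and Kobayashi [12] arbitrary ones. Time-dependent operators were considered by Crandall and Pazy [10], Pavel [17], and Kobayasi, Kobayashi and Oharu [13]. Alvarez and Peypouquet [1, Theorem 4.1] gave an estimate that retains every stepsize, every error, the size of each operator at a reference point, and numbers $\Theta_{k,l}$ measuring how much $A_k$ differs from $\hat A_l$. For operators of the form $A-f(t)$, see Crandall and Evans [8], Nochetto and Savaré [15] and, more recently, Beurich [3].

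Two one-step inequalities underlie these results. That of [12, 1] moves back one index at a time, while that of [9, 3] also moves both indices together. Both are recorded in [3, Lemma 1 and Remark 2]. To our knowledge, the best bound obtainable from the data of [1] has not been identified.

Our first goal is to compute it. At each pair of indices we take the least of three quantities: those given by the two one-step inequalities, and the triangle inequality through the reference point. Theorem 4.1 shows that this yields the exact worst case for all data. No estimate in terms of these data that is valid in every Banach space can therefore be smaller. Theorem 4.5 gives the corresponding discrete-continuous estimate, for exact iterations and continuous families, and shows that it is attained when the bound on the time-dependence is bounded. We make no claim of optimality within a prescribed space, such as a Hilbert space.

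The plan of the optimality proof comes from Bravo and Cominetti [5], who found the exact bounds for the Krasnosel'skii–Mann iteration of one nonexpansive map (see also [4]). They use the fact that the recursive bounds form a metric, and take dual potentials as coordinates in $\ell^\infty$. Here the recursion has a running cost and a stopping option. Moreover, their extension of one nonexpansive map must be replaced by the simultaneous construction of several m-accretive operators with prescribed mutual distances. Recursions of a similar kind define bisimulation metrics for Markov chains [6].

Our second goal concerns the long-term behavior. Following Passty [16] and Miyadera and Kobayasi [14], Sugimoto and Koizumi [19] proved that an autonomous flow and its proximal discretization are asymptotically equivalent when $\{\lambda_n\}\in\ell^2\setminus\ell^1$ (see also [2, Example 5]). Theorem 3.1 gives the necessary and sufficient condition for this to hold for all nonautonomous families with a given concave modulus of continuity. For Lipschitz families and $\lambda_n=n^{-\beta}$ with $0<\beta\le1$, the condition is $\beta>3/4$, so square summability is not enough.

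Section 2 fixes the notation and reformulates the hypothesis of [1]. Section 3 contains the equivalence theorem. It relies on the estimates stated in Section 4, which are proved in Section 5.

## 2. Preliminaries

Let $X$ be a real Banach space with duality mapping $\mathcal J$. An operator $A\subset X\times X$ is *m-accretive* if $J_\lambda^A=(I+\lambda A)^{-1}$ is a nonexpansive map defined on all of $X$ for each $\lambda>0$. We write $\mathcal M(D)$ for the set of m-accretive operators with domain $D$, and $|\!|\!|Au|\!|\!|=\inf_{v\in Au}\|v\|$. Set
$$\rho(A,B)=\sup_{\lambda>0,\ z\in X}\frac{\|J^A_\lambda z-J^B_\lambda z\|}{\lambda},\qquad |Au|=\sup_{\lambda>0}\frac{\|u-J_\lambda^Au\|}{\lambda}.$$
The first is a metric with values in $[0,\infty]$, modeled on the resolvent condition of [10]. The second is Crandall's generalized norm [7]. It is lower-semicontinuous in $u$, and it is finite only on $\overline{D(A)}$. The definitions give
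$$\|J^A_\lambda x-J_\lambda^By\|\le\|x-y\|+\lambda\rho(A,B),\qquad \|J^A_\lambda x-u\|\le\|x-u\|+\lambda|Au|,\tag{2.1}$$
$$|Au|\le|\!|\!|Au|\!|\!|,\qquad |Au|\le|Bu|+\rho(A,B),\qquad |AJ^A_\lambda u|\le|Au|.\tag{2.2}$$
The last inequality holds because $(u-J^A_\lambda u)/\lambda\in AJ^A_\lambda u$.

For $x\ne y$, put
$$\Delta([x,v],[y,w])=\inf_{f\in\mathcal J(x-y)}\frac{\langle w-v,f\rangle}{\|x-y\|},$$
and put $\Delta=0$ if $x=y$. The hypothesis of [1] is
$$\Delta([x,v],[y,w])\le\Theta_{k,l}\qquad\text{for all }[x,v]\in A_k,\ [y,w]\in\hat A_l.\tag{2.3}$$

**Lemma 2.1.** *For m-accretive $A,B$ and $\Theta\ge0$, the following are equivalent:*

i) $\rho(A,B)\le\Theta$.

ii) $\|x-y\|\le\|x-y+h(v-w)\|+h\Theta$ *for all* $[x,v]\in A$, $[y,w]\in B$ *and* $h>0$.

iii) $\Delta([x,v],[y,w])\le\Theta$ *for all* $[x,v]\in A$ *and* $[y,w]\in B$.

*Proof.* Since $x=J^A_h(x+hv)$ and $y=J_h^B(y+hw)$, i) implies ii) by (2.1). Taking $x+hv=y+hw=z$ gives the converse. For $x\neq y$, the convex function $h\mapsto\|x-y+h(v-w)\|$ has right derivative $-\Delta([x,v],[y,w])$ at $0$. Hence ii) and iii) are equivalent. ∎

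Thus (2.3) says that $\rho(A_k,\hat A_l)\le\Theta_{k,l}$.

Let $A:[0,\infty)\to\mathcal M(D)$ be either $\rho$-continuous or a step function. Its *flow* on $\overline D$ is
$$U(t,s)u=\lim_{\mu\to0,\ n\mu\to t-s}J_\mu^{A(s+n\mu)}\cdots J_\mu^{A(s+\mu)}u.\tag{2.4}$$
For a step function, the limit exists and is a composition of Crandall–Liggett semigroups [9, 12]. By (2.1), the products associated with two families differ by at most $n\mu$ times their uniform $\rho$-distance. Approximating by step functions on compact intervals, we see that the limit also exists for continuous families. It is continuous in $t$, nonexpansive in $u$, and satisfies $U(t,s)U(s,r)=U(t,r)$.

## 3. Asymptotic equivalence and applications

### 3.1. Almost-orbits

A *contracting evolution system* is a family $\{V(t,s)\}_{t\ge s\ge0}$ of nonexpansive self-maps of a set, with $V(t,t)=I$ and $V(t,s)V(s,r)=V(t,r)$. Its *orbits* are the functions $t\mapsto V(t,s_0)y_0$. Following [14], a locally bounded function $y$ is an *almost-orbit* of $V$ if
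$$\lim_{s\to\infty}\ \sup_{t\ge s}\|y(t)-V(t,s)y(s)\|=0.$$
Two systems are *asymptotically equivalent* if the orbits of each are almost-orbits of the other. In that case, all orbits of one converge strongly (weakly) exactly when all orbits of the other do [1, Theorem 3.3].

### 3.2. Comparing a flow with its discretization

Fix $\lambda_n>0$ with $\sum\lambda_n=\infty$, and set
$$\sigma_n=\sum_{j=1}^n\lambda_j,\qquad\tau_n=\sum_{j\ge n}\lambda_j^2\in(0,\infty],\qquad\nu(t)=\max\{n\ge0:\sigma_n\le t\}.$$
Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave, nondecreasing and not identically zero, with $\omega(0)=0$. Write $\omega(\infty)=\sup\omega$.

A family $A:[0,\infty)\to\mathcal M(D)$ *has modulus* $\omega$ if $\rho(A(t),A(s))\le\omega(|t-s|)$ for all $t,s$. Its discretization is the contracting evolution system on $\overline D$ given by
$$U_d(t,s)=\prod_{n=\nu(s)+1}^{\nu(t)}J_{\lambda_n}^{A(\sigma_n)},$$
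where later resolvents are applied last.

**Theorem 3.1.** *The following are equivalent:*

i) $\sum_n\lambda_n\,\omega(\sqrt{\tau_n})<\infty$.

ii) *For every Banach space and every family with modulus $\omega$, the systems $U$ and $U_d$ are asymptotically equivalent.*

iii) *For every Banach space, every family with modulus $\omega$ and every $u\in\overline D$, one has $\sup_n\|U_d(\sigma_n,0)u-U(\sigma_n,0)u\|<\infty$.*

*Proof.* i) ⇒ ii). Since $\sum\lambda_n=\infty$, condition i) forces $\tau_1<\infty$. Put $h_n=\sqrt{2\tau_n}$. Then $h_n\downarrow0$ and, by concavity, $\sum\lambda_n\omega(h_n)<\infty$. For $n>n_0$ we have
$$(\sigma_n-\sigma_{n_0})\,\omega(h_n)\le\sum_{i>n_0}\lambda_i\omega(h_i),$$
and so $\sigma_n\omega(h_n)\to0$.

Let $y(s)=V(s,s_0)y_0$, where $V$ is either $U$ or $U_d$. We must prove that
$$E(s):=\sup_{t\ge s}\|U_d(t,s)y(s)-U(t,s)y(s)\|\longrightarrow0.$$
Fix $z\in D$. Given $s\ge s_0$, set $n=\nu(s)+1$, $h=h_n$ and $B(\xi)=A(h\lfloor\xi/h\rfloor)$. Let $u=V^B(s,s_0)z$, where $V^B$ is the system of the same kind as $V$ associated with $B$. By (2.1),
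$$\|y(s)-u\|\le\|y_0-z\|+s\,\omega(h).$$

By (2.2) and lower-semicontinuity, the generalized norm of a fixed operator does not increase under its resolvents or its semigroup. On $[0,s]$, the family $B$ starts at $A(0)$ and makes at most $s/h$ jumps, each of size at most $\omega(h)$. Also $\rho(B(s),A(s))\le\omega(h)$. Hence (2.2) gives
$$|A(s)u|\le|A(0)z|+(s/h+1)\,\omega(h).$$
Applying Corollary 4.6 a) to $u$, we obtain
$$E(s)\le2\|y_0-z\|+h_n|A(0)z|+\big(3s+\tfrac52h_n\big)\omega(h_n)+\sum_{i\ge n}\lambda_i\omega(h_i).$$
Since $s<\sigma_n$, it follows that $\limsup_{s\to\infty} E(s)\le2\|y_0-z\|$. This is arbitrarily small because $y_0\in\overline D$.

ii) ⇒ iii). Let $y(t)=U_d(t,0)u$, and choose $s$ with $\|y(t)-U(t,s)y(s)\|\le1$ for all $t\ge s$. For these $t$,
$$\|y(t)-U(t,0)u\|\le1+\|y(s)-U(s,0)u\|.$$

iii) ⇒ i). Corollary 4.6 b) and monotone convergence give $\sum\lambda_n\min\{\omega(\sqrt{\tau_n}),1\}<\infty$. This excludes $\tau_1=\infty$. Therefore $\tau_n\to0$, and the truncation at $1$ affects only finitely many terms. ∎

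**Example 3.2.** Let $\omega(r)=r^\alpha$ and $\lambda_n=n^{-\beta}$, with $\alpha,\beta\in(0,1]$. Then i) holds exactly when
$$\beta>\frac{2+\alpha}{2+2\alpha}.$$
For $\alpha=1$ and $1/2<\beta\le3/4$, the errors made by freezing the operator on each step are $O(\lambda_n^2)$, hence summable. Nevertheless, a proximal sequence can drift unboundedly far from the trajectory with the same initial point. □

## 4. Kobayashi-type estimates

### 4.1. Discrete-discrete estimate

Consider (1.2) with m-accretive operators, for $1\le k\le K$ and $1\le l\le L$, where $K,L\ge1$. We index both schemes by
$$\mathcal I=\{1,\dots,K\}\cup\{\hat1,\dots,\hat L\},\qquad\mathcal P=\mathcal I\cup\{0\},$$
writing $A_{\hat l}=\hat A_l$, and likewise for stepsizes and errors. Put $\hat0=0$ and $\varepsilon_0=0$. Let $p^-$ be the predecessor of $p\in\mathcal I$ in its own scheme.

The *data* consist of:

- the stepsizes $\lambda_p>0$;
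- a pseudometric $\theta$ on $\mathcal I$;
- numbers $a_p\ge0$ with $|a_p-a_q|\le\theta(p,q)$;
- a pseudometric $\eta$ on $\mathcal P$;
- numbers $r,\hat r\ge0$.

The schemes and a point $u\in X$ *conform* to the data if
$$\begin{gathered}\rho(A_p,A_q)\le\theta(p,q),\qquad|A_pu|\le a_p,\qquad\|\varepsilon_p-\varepsilon_q\|\le\eta(p,q),\\ \|x_0-u\|\le r,\qquad\|\hat x_0-u\|\le\hat r.\end{gathered}$$
Remark 4.2 below shows that the hypotheses of [1] can always be put in this form without loss.

Set
$$\kappa_p=1/\lambda_p,\qquad c(p,q)=\theta(p,q)+\eta(p,q),\qquad b_p=a_p+\eta(p,0),$$
and define $\Gamma_0=0$ and $\Gamma_p=\Gamma_{p^-}+\lambda_pb_p$. For $\varphi:\mathcal P^2\to\mathbb R$, $p,q\in\mathcal I$ and $0\le m\le\kappa_p\wedge\kappa_q$, let
$$R_m\varphi(p,q)=\frac{(\kappa_p-m)\varphi(p^-,q)+(\kappa_q-m)\varphi(p,q^-)+m\,\varphi(p^-,q^-)+c(p,q)}{\kappa_p+\kappa_q-m}.$$
Define $d$ on $\mathcal P^2$ by $d(p,0)=d(0,p)=\Gamma_p$ and
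$$d(p,q)=\min\big\{\Gamma_p+\Gamma_q,\ \ R_0d(p,q),\ \ R_{\kappa_p\wedge\kappa_q}d(p,q)\big\}\qquad(p,q\in\mathcal I).\tag{4.1}$$

**Theorem 4.1.** a) *In every Banach space, schemes conforming to the data satisfy*
$$\|x_k-\hat x_l\|\le r+\hat r+d(k,\hat l)\qquad(0\le k\le K,\ 0\le l\le L).\tag{4.2}$$

b) *For every choice of the data there are conforming schemes in $X=\ell^\infty_N$, with $N=(K+L)(K+L+1)$, for which (4.2) is an equality for all $k$ and $l$ simultaneously. Moreover, $D(A_p)=X$ and $|\!|\!|A_pu|\!|\!|\le a_p$ for all $p\in\mathcal I$, and $\|\varepsilon_p-\varepsilon_q\|=\eta(p,q)$ for all $p,q\in\mathcal P$.*

**Remark 4.2.** Suppose that (2.3) holds with arbitrary $\Theta_{k,l}\geq0$, and that $|\!|\!|A_pu|\!|\!|\le a_p^0$. Let $\theta$ be the shortest-path distance in the bipartite graph whose edge $\{k,\hat l\}$ has length $\Theta_{k,l}$. Put
$$a_p=\min_q\{a^0_q+\theta(q,p)\},\qquad\eta(p,q)=\|\varepsilon_p-\varepsilon_q\|.$$
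The schemes conform to these data by Lemma 2.1, the triangle inequality for $\rho$, and (2.2). Conversely, the operators in b) satisfy (2.3) and $|\!|\!|A_pu|\!|\!|\le a_p^0$. Hence (4.2) is the exact maximum under the hypotheses of [1, Theorem 4.1]. □

**Remark 4.3.** Take $a^0_p=|\!|\!|A_pu|\!|\!|$ in Remark 4.2. Let $\varphi(k,\hat l)$ be the right-hand side of [1, (4.1)] without the two initial distances. The proof in [1, Section 5.1] shows that $\varphi\ge R_0\varphi$, and that $\varphi\ge d$ when $k=0$ or $l=0$. Since $d\le R_0d$, induction gives $d\le\varphi$. □

**Example 4.4.** Let $\rho(B,C)\le1$ and $|\!|\!|Bu|\!|\!|=|\!|\!|Cu|\!|\!|=1$. Starting from $u$, perform two exact steps of size $1$ in the two possible orders. Formula (4.1) gives $d(1,\hat1)=d(1,\hat2)=d(2,\hat1)=1$, and then the optimal estimate
$$\|J_1^CJ_1^Bu-J_1^BJ_1^Cu\|\le3/2.$$
Using only the last branch of (4.1) gives $2$. Using only $R_0$ gives $9/4$, and [1, Theorem 4.1] gives $11/4$. The first branch is also needed in general: it is the only minimizer for $d(1,\hat1)$ if the bound on $\rho(B,C)$ is replaced by a number larger than $2$. □

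### 4.2. Discrete-continuous estimate

Now let $\mathcal I$ be the disjoint union of $\{1,2,\dots\}$ and a copy $\{\hat s:s\ge0\}$ of the half-line. The data are stepsizes $\lambda_k>0$, a pseudometric $\theta$ on $\mathcal I$ with $\theta(\hat s,\hat t)\to0$ as $t\to s$, and numbers $a_j\ge0$ with $|a_i-a_j|\le\theta(i,j)$.

Operators $A_j\in\mathcal M(D)$, $j\in\mathcal I$, and a point $u$ *conform* to the data if $\rho(A_i,A_j)\le\theta(i,j)$ and $|A_ju|\le a_j$. Let $x_0=u$ and $x_k=J_{\lambda_k}^{A_k}x_{k-1}$, and let $\hat U$ be the flow of $s\mapsto A_{\hat s}$. Unlike [1, Theorem 4.5], this setting requires continuity in time.

Put $\gamma_k=\sum_{i\le k}\lambda_ia_i$ and $\hat\gamma(t)=\int_0^ta_{\hat s}\,ds$. Define $\theta_k(s)=\theta(k,\hat s)$ for $s\ge0$, and $\theta_k(s)=a_k$ for $s<0$. Starting from $V_0=\hat\gamma$, set
$$V_k(t)=\min_{0\le s\le t}\Big\{e^{-(t-s)/\lambda_k}\big(\gamma_k+\hat\gamma(s)\big)+\int_s^te^{-(t-\xi)/\lambda_k}\Big(\frac{V_{k-1}(\xi)}{\lambda_k}+\theta_k(\xi)\Big)d\xi\Big\}.\tag{4.3}$$
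Finally, let $S_{i,k}=\sum_{j=i}^k\lambda_jE_j$, where the $E_j$ are independent exponential random variables with mean $1$.

**Theorem 4.5.** a) *Conforming operators satisfy $\|x_k-\hat U(t,0)u\|\le V_k(t)$ for all $k$ and $t\geq0$.*

b) *One has*
$$V_k(t)\le\mathbb E\,\hat\gamma\big((t-S_{1,k})^+\big)+\sum_{i=1}^k\lambda_i\,\mathbb E\,\theta_i(t-S_{i,k}).\tag{4.4}$$
*Equality holds if $\theta_i(s)\le a_i+a_{\hat s}$ for all $i$ and all $s\ge0$.*

c) *If $\theta$ is bounded, there are conforming operators on $\mathbb R\times C_b([0,\infty))$, of the form $A_j=B-g_j$, for which a) is an equality for all $k$ and $t$.*

**Corollary 4.6.** *In the setting of Section 3.2, the following hold.*

a) *Suppose $\tau_1<\infty$, and put $h_i=\sqrt{2\tau_i}$. If the family has modulus $\omega$, $|A(s)u|<\infty$ and $n=\nu(s)+1$, then*
$$\sup_{t\ge s}\|U_d(t,s)u-U(t,s)u\|\le h_n\Big(|A(s)u|+\tfrac32\omega(h_n)\Big)+\sum_{i\ge n}\lambda_i\,\omega(h_i).$$

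b) *Put $\omega_1=\min\{\omega,1\}$. There are a Banach space, a family with modulus $\omega$ and a point $u\in D$ such that, for every $k$,*
$$\|U_d(\sigma_k,0)u-U(\sigma_k,0)u\|\ge\frac1{200}\sum_{i=1}^k\lambda_i\,\omega_1\Big(\big(\textstyle\sum_{j=i}^k\lambda_j^2\big)^{1/2}\Big).$$

## 5. Proofs of the estimates

### 5.1. Discrete-discrete

We begin with three lemmas. The first contains both classical one-step inequalities.

**Lemma 5.1.** *Let $x=J^A_{1/\kappa}x'$, $y=J^B_{1/\kappa'}y'$ and $0\le m\le\kappa\wedge\kappa'$. Then*
$$(\kappa+\kappa'-m)\|x-y\|\le(\kappa-m)\|x'-y\|+(\kappa'-m)\|x-y'\|+m\|x'-y'\|+\rho(A,B).$$

*Proof.* Apply Lemma 2.1 ii) with $v=\kappa(x'-x)$, $w=\kappa'(y'-y)$ and $h=(\kappa+\kappa'-m)^{-1}$. Then use the identity
$$x-y+h(v-w)=h\big[(\kappa-m)(x'-y)+(\kappa'-m)(x-y')+m(x'-y')\big].\qquad∎$$

For the next two lemmas, define
$$\begin{aligned}G_m\varphi(p,q)={}&(\kappa_p-m)[\varphi(p^-,q)-\varphi(p,q)]+(\kappa_q-m)[\varphi(p,q^-)-\varphi(p,q)]\\&+m[\varphi(p^-,q^-)-\varphi(p,q)].\end{aligned}$$
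Then $\varphi\le R_m\varphi$ at $(p,q)$ if, and only if, $G_m\varphi(p,q)\ge-c(p,q)$. The same equivalence holds with equalities. Being a quotient of affine functions, $R_md(p,q)$ is monotone in $m$. Hence (4.1) implies
$$G_md(p,q)\ge-c(p,q)\qquad\text{for all }0\le m\le\kappa_p\wedge\kappa_q.\tag{5.1}$$
Inductions over $\mathcal P$ will be on the total number of steps separating the arguments from $0$.

**Lemma 5.2.** *The function $d$ is a pseudometric on $\mathcal P$, and $|\Gamma_p-\Gamma_q|\le d(p,q)$.*

*Proof.* Clearly $d$ is symmetric and nonnegative. The last branch of (4.1) gives $d(p,p)\le d(p^-,p^-)$, so $d(p,p)=0$.

The function $\varphi(p,q)=\Gamma_p-\Gamma_q$ satisfies $G_m\varphi(p,q)=b_q-b_p\ge-c(p,q)$. Thus $\varphi\le R_m\varphi$, and induction in (4.1) gives $\varphi\le d$.

It remains to prove, by induction, that
$$T(p,z,q):=d(p,z)+d(z,q)-d(p,q)\ge0.$$
If one of the arguments is $0$, this follows from $|\Gamma_p-\Gamma_q|\le d(p,q)\le\Gamma_p+\Gamma_q$. If $d(p,z)=\Gamma_p+\Gamma_z$, then
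$$d(p,z)+d(z,q)\ge\Gamma_p+\Gamma_z+(\Gamma_q-\Gamma_z)\ge d(p,q).$$
The case $d(z,q)=\Gamma_z+\Gamma_q$ is symmetric.

In the remaining case there are $m_1\in[0,\kappa_p\wedge\kappa_z]$ and $m_2\in[0,\kappa_z\wedge\kappa_q]$ with
$$G_{m_1}d(p,z)=-c(p,z),\qquad G_{m_2}d(z,q)=-c(z,q).$$
Put $m=m_1\wedge m_2$, and assign nonnegative weights to six triples as follows.

| Triple | Weight |
|---|---|
| $(p^-,z^-,q^-)$ | $m$ |
| $(p^-,z^-,q)$ | $m_1-m$ |
| $(p,z^-,q^-)$ | $m_2-m$ |
| $(p,z^-,q)$ | $\kappa_z-\max\{m_1,m_2\}$ |
| $(p^-,z,q)$ | $\kappa_p-m_1$ |
| $(p,z,q^-)$ | $\kappa_q-m_2$ |

The three arguments move back with total weights $\kappa_p,\kappa_z,\kappa_q$. The pairs $(p,z)$, $(z,q)$ and $(p,q)$ move back jointly with weights $m_1$, $m_2$ and $m$. Therefore the weighted sum of $T(\text{triple})-T(p,z,q)$ equals
$$G_{m_1}d(p,z)+G_{m_2}d(z,q)-G_md(p,q)\le-c(p,z)-c(z,q)+c(p,q)\le0,$$
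where we used (5.1). The total weight is positive, and $T\ge0$ at the six triples by the induction hypothesis. Hence $T(p,z,q)\ge0$. ∎

**Lemma 5.3.** *For distinct $p,q\in\mathcal I$ there is a function $f:\mathcal P\to\mathbb R$, 1-Lipschitz for $d$, such that $f(0)=0$, $f(p)-f(q)=d(p,q)$ and*
$$\kappa_p\big(f(p^-)-f(p)\big)-\kappa_q\big(f(q^-)-f(q)\big)\ge-c(p,q).$$

*Proof.* Let $D_1,D_2,D_3$ be the numbers obtained by subtracting $d(p,q)$ from $d(p^-,q)$, $d(p,q^-)$ and $d(p^-,q^-)$, respectively. Define
$$(\alpha,\beta)=\begin{cases}(D_1,D_2)&\text{if }D_1+D_2\le D_3,\\(D_1,D_3-D_1)&\text{if }D_1+D_2>D_3\text{ and }\kappa_p\ge\kappa_q,\\(D_3-D_2,D_2)&\text{otherwise.}\end{cases}$$
In each case $\alpha\le D_1$, $\beta\le D_2$ and $\alpha+\beta\le D_3$. Also, $\kappa_p\alpha+\kappa_q\beta=G_md(p,q)$ with $m=0$, $\kappa_q$ or $\kappa_p$, respectively. By (5.1), this quantity is at least $-c(p,q)$.

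The function
$$f(z)=\min\{d(z,q),\ d(z,q^-)-\beta\}$$
is 1-Lipschitz by Lemma 5.2. It satisfies
$$f(p)=d(p,q),\qquad f(p^-)\ge d(p,q)+\alpha,\qquad f(q^-)\le-\beta,\qquad f(q)\le0.$$
The Lipschitz property then forces $f(q)=0$, and the required inequality follows. Subtracting the constant $f(0)$ completes the proof. ∎

**Proof of Theorem 4.1 a).** The schemes are exact for the operators $B_p=A_p-\varepsilon_p$. Since $J^{B_p}_\lambda z=J_\lambda^{A_p}(z+\lambda\varepsilon_p)$, we have $\rho(B_p,B_q)\le c(p,q)$ and $|B_pu|\le b_p$. Replacing both initial points by $u$ changes $\|x_k-\hat x_l\|$ by at most $r+\hat r$, so we may assume $x_0=\hat x_0=u$.

Put $\varphi(k,\hat l)=\|x_k-\hat x_l\|$. By (2.1), $\varphi(k,\hat l)\le\Gamma_k+\Gamma_{\hat l}$. By Lemma 5.1, $\varphi\le R_m\varphi$ for every admissible $m$. Induction gives $\varphi\le d$. ∎

**Proof of Theorem 4.1 b).** Let $\mathcal C$ be the set of ordered pairs of distinct elements of $\mathcal P$, and let $X=\ell^\infty(\mathcal C)$. Denote by $\mathbf 1$ the vector whose coordinates all equal $1$.

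*Step 1: points and velocities.* For $g=(p,q)$ with $p,q\in\mathcal I$, let $f_g$ be given by Lemma 5.3. Put $f_{(p,0)}=\Gamma$ and $f_{(0,p)}=-\Gamma$, which are 1-Lipschitz by Lemma 5.2. For $i\in\mathcal P$, define $y_i,\varepsilon_i\in X$ by
$$y_i(g)=f_g(i),\qquad\varepsilon_i(p,q)=\eta(i,q)-\eta(0,q).$$
Then $y_0=\varepsilon_0=0$ and $\|\varepsilon_i-\varepsilon_j\|=\eta(i,j)$. For $p\ne q$,
$$\max_g\,(y_p-y_q)(g)=(y_p-y_q)(p,q)=d(p,q).\tag{5.2}$$

For $i\in\mathcal I$, put $v_i=\kappa_i(y_{i^-}-y_i)+\varepsilon_i$. Let $w_i(g)=-a_i$ if $g$ has the form $(p,0)$, and $w_i(g)=a_i$ otherwise. Then $\|w_i\|=a_i$ and $\|w_i-w_j\|\le\theta(i,j)$.

We have $(\varepsilon_p-\varepsilon_q)(p,q)=\eta(p,q)$, $v_p(p,0)=-a_p$ and $v_p(0,p)=a_p$. Together with Lemma 5.3, this gives, for $p,q,j\in\mathcal I$ with $p\ne q$,
$$\begin{gathered}(v_p-v_q)(p,q)\ge-\theta(p,q),\\(v_p-w_j)(p,0)\ge-\theta(p,j),\qquad(w_j-v_p)(0,p)\ge-\theta(p,j).\end{gathered}\tag{5.3}$$

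*Step 2: making the maximal coordinates unique.* For $g\in\mathcal C$, set
$$H_g(x)=\max_{g'}x(g')-x(g).$$
This function is nonnegative, subadditive and unchanged by adding a multiple of $\mathbf1$ to $x$.

Given $\delta>0$, let $z_p=y_p+\delta\chi_p$. Here $\chi_p(g)$ is $1$ if the first entry of $g$ is $p$, is $-1$ if the second entry is $p$, and is $0$ otherwise. For $p\ne q$, the vector $\chi_p-\chi_q$ equals $2$ at $(p,q)$ and is at most $1$ elsewhere. By (5.2), $H_g(z_p-z_q)\ge\delta$ whenever $g\ne(p,q)$.

Let $\mathcal T$ consist of the triples $(z_p,v_p,p)$ and $(z_0,w_p,p)$, for $p\in\mathcal I$. For any $(z,v,i),(z',v',j)\in\mathcal T$ and any $g$,
$$H_g(z-z')\ge\delta\qquad\text{or}\qquad v(g)\ge v'(g)-\theta(i,j).\tag{5.4}$$
For two triples of the second type, this follows from $\|w_i-w_j\|\le\theta(i,j)$. For all other distinct triples it follows from (5.3).

*Step 3: the operators.* Choose $M>0$, independent of $\delta$, bounding all $\|v_p\|$ and $\|w_p\|$. For $i\in\mathcal I$, define $A_i^\delta:X\to X$ by
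$$(A_i^\delta x)(g)=\max\Big\{-M,\ \max_{(z,v,j)\in\mathcal T}\Big[v(g)-\theta(i,j)-\frac{2M}\delta H_g(x-z)\Big]\Big\}.$$
These maps are continuous, bounded in norm by $M$, and invariant under adding multiples of $\mathbf1$ to $x$. By (5.4), $A_i^\delta z=v$ for every $(z,v,i)\in\mathcal T$. By Brouwer's theorem, $I+\lambda A_i^\delta$ is onto for every $\lambda>0$.

Suppose $H_g(x-y)=0$. Subadditivity gives $H_g(x-z)\le H_g(y-z)$ for every $z$. The triangle inequality for $\theta$ then yields
$$(A_i^\delta x)(g)\ge(A^\delta_jy)(g)-\theta(i,j).$$
For arbitrary $x,y$, after exchanging $(x,i)$ and $(y,j)$ if necessary, there is $g$ with $(x-y)(g)=\|x-y\|$. For this $g$ we have $H_g(x-y)=0$. Evaluating at $g$, we find
$$\|x-y\|\le\|x-y+h(A_i^\delta x-A_j^\delta y)\|+h\,\theta(i,j)\qquad(h>0).\tag{5.5}$$

*Step 4: passage to the limit.* Since $X$ is finite-dimensional, there is a sequence $\delta\to0$ along which the graph of each $A_i^\delta$ converges in the sense of Painlevé–Kuratowski [18, Theorem 4.18]. Call the limit $A_i$.

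Inequality (5.5) passes to the limit, so each $A_i$ is accretive. For fixed $x$ and $\lambda$, the vectors $A_i^\delta x$ and $(I+\lambda A_i^\delta)^{-1}x$ remain bounded. Taking cluster points shows that $D(A_i)=X$ and that $I+\lambda A_i$ is onto. Thus $A_i\in\mathcal M(X)$, and Lemma 2.1 gives $\rho(A_i,A_j)\le\theta(i,j)$. Furthermore,
$$w_p\in A_p0,\qquad v_p\in A_p(y_p+t\mathbf1)\quad\text{for all }t\in\mathbb R.$$

Consequently $x_k=y_k+r\mathbf1$ and $\hat x_l=y_{\hat l}-\hat r\mathbf1$ solve (1.2). With $u=0$, they conform to the data and $|\!|\!|A_pu|\!|\!|\le a_p$. By (5.2), the largest coordinate of $x_k-\hat x_l$ is $r+\hat r+d(k,\hat l)$. ∎

### 5.2. Discrete-continuous

**Proof of Theorem 4.5 a).** Put $\phi_k(t)=\|x_k-\hat U(t,0)u\|$. By (2.1) and (2.4), $\phi_k(s)\le\gamma_k+\hat\gamma(s)$. In particular, $\phi_0\le V_0$.

Let $\hat x_l$ be the iterates in (2.4) starting from $u$ at time $0$, with stepsize $\mu$. Write $\phi_{k,l}=\|x_k-\hat x_l\|$. Lemma 5.1 with $m=0$ reads
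$$\phi_{k,l}-\phi_{k,l-1}\le\mu\Big(\frac{\phi_{k-1,l}-\phi_{k,l}}{\lambda_k}+\theta_k(l\mu)\Big).$$
Sum over $s<l\mu\le t$ and let $\mu\to0$. By dominated convergence,
$$\phi_k(t)-\phi_k(s)\le\int_s^t\Big(\frac{\phi_{k-1}-\phi_k}{\lambda_k}+\theta_k\Big)d\xi.$$
Thus the continuous function $\phi_k$ satisfies $\phi_k'+\phi_k/\lambda_k\le\phi_{k-1}/\lambda_k+\theta_k$ in the sense of distributions. Multiply by $e^{\xi/\lambda_k}$, integrate over $[s,t]$, and use $\phi_k(s)\le\gamma_k+\hat\gamma(s)$. Minimizing over $s$ gives $\phi_k\le V_k$ by induction. ∎

**Proof of Theorem 4.5 b).** For $t\in\mathbb R$, define $W_0(t)=\hat\gamma(t^+)$ and
$$W_k(t)=\mathbb E\big[W_{k-1}(t-\lambda_kE_k)+\lambda_k\theta_k(t-\lambda_kE_k)\big].$$
Iterating shows that $W_k(t)$ is the right-hand side of (4.4). For $t\le0$ we have $W_k(t)=\gamma_k$. It follows that, for $t\ge0$, $W_k(t)$ is the expression in braces in (4.3) at $s=0$, with $W_{k-1}$ in place of $V_{k-1}$. Hence $V_k\le W_k$.

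The derivative with respect to $s$ of the expression in braces is
$$e^{-(t-s)/\lambda_k}\Big(\frac{\gamma_k+\hat\gamma(s)-V_{k-1}(s)}{\lambda_k}+a_{\hat s}-\theta_k(s)\Big).$$
Since $V_{k-1}\le\gamma_{k-1}+\hat\gamma$, it is nonnegative when $\theta_k(s)\le a_k+a_{\hat s}$. Under the stated condition the minimum is therefore attained at $s=0$, and $V_k=W_k$. ∎

**Proof of Theorem 4.5 c).** Give $X=\mathbb R\times C_b([0,\infty))$ the maximum norm. Let $B$ consist of the pairs $[(\alpha,\psi),(0,\phi)]\in X\times X$ such that:

- $\psi$ is Lipschitz and $\psi\le\alpha=\psi(0)$;
- $\phi\ge\psi'$ almost everywhere, with equality almost everywhere on $\{\psi<\alpha\}$.

We compute the resolvent. The inclusion $(\alpha,\chi)\in(I+\lambda B)(\alpha,\psi)$ says that $w(t)=e^{t/\lambda}(\psi(t)-\alpha)$ is nonpositive, vanishes at $0$, and equals $F-\ell$. Here
$$F(t)=\frac1\lambda\int_0^te^{\xi/\lambda}(\chi(\xi)-\alpha)\,d\xi,$$
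and $\ell$ is nondecreasing and increases only where $w=0$. By Skorokhod's lemma [11, Lemma 3.6.14], the unique solution is $\ell(t)=\max_{[0,t]}F$. Equivalently,
$$\psi(t)=\min_{0\le s\le t}\Big\{e^{-(t-s)/\lambda}\alpha+\frac1\lambda\int_s^te^{-(t-\xi)/\lambda}\chi(\xi)\,d\xi\Big\}.\tag{5.6}$$
This function is bounded. It is also Lipschitz, since it is locally Lipschitz and $\psi'$ equals $0$ or $(\chi-\psi)/\lambda$ almost everywhere. As (5.6) is a minimum of averages of $\alpha$ and the values of $\chi$, the resolvent is nonexpansive. Thus $B$ is m-accretive.

Put $f_j(s)=\theta(j,\hat s)-a_{\hat s}$ and $g_j=(a_j,f_j)$. Since $\theta$ is bounded, so is $a$, and $g_j\in X$. Take $A_j=B-g_j$ and $u=0$. These operators have a common domain, and
$$\rho(A_i,A_j)\le\|g_i-g_j\|\le\theta(i,j).$$
Moreover, $(0,f_j^+)\in B0$ and $f_j\ge-a_j$. Hence $A_j0$ contains $(-a_j,f_j^-)$, whose norm is $a_j$. So the operators conform to the data.

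Use (5.6), the relation $x_k=J^B_{\lambda_k}(x_{k-1}+\lambda_kg_k)$, and the identity
$$\hat\gamma(t)=e^{-(t-s)/\lambda}\hat\gamma(s)+\int_s^te^{-(t-\xi)/\lambda}\Big(\frac{\hat\gamma(\xi)}\lambda+a_{\hat\xi}\Big)d\xi.$$
Comparing with (4.3), we find by induction that
$$x_k=(\gamma_k,\ V_k-\hat\gamma).\tag{5.7}$$
This proves equality at $t=0$.

Now fix $t>0$. Apply (5.7) to the scheme with $n$ steps of size $t/n$ whose $l$-th operator is $A_{\hat s}$, $s=lt/n$. Let $V^{(n)}_n$ be the function (4.3) for this scheme. The variable $t-S_{l,n}$ has mean $(l-1)t/n$ and variance at most $t^2/n$. The functions $\theta$ and $a$ are bounded, and $\theta(\hat s,\hat\xi)$ is jointly continuous and vanishes for $s=\xi$. By Chebyshev's inequality, the right-hand side of (4.4) tends to $0$, and hence $V_n^{(n)}(t)\to0$.

By (2.4), the second component of $\hat U(t,0)0$ therefore takes the value $-\hat\gamma(t)$ at the point $t$. Subtracting from (5.7) gives $\|x_k-\hat U(t,0)0\|\ge V_k(t)$. ∎

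**Proof of Corollary 4.6 a).** Put $a_0=|A(s)u|$ and $k=\nu(t)$. We apply Theorem 4.5 with time origin $s$ and with the steps $i\ge n$. The distance between the operators at times $\xi,\xi'$ is bounded by $\omega(|\xi-\xi'|)$, which is a pseudometric because $\omega$ is subadditive. The generalized norm at $u$ and time $\xi\ge s$ is bounded by $a_0+\omega(\xi-s)$.

Set $Y=t-s-S_{n,k}$ and $Z_i=t-\sigma_i-S_{i,k}$. If $S_{i,k}\le t-s$, the $i$-th integrand in (4.4) is $\omega(|Z_i|)$. Otherwise it is $a_0+\omega(\sigma_i-s)\le a_0+\omega(|Z_i|)$.

For Lipschitz $\psi$ and real $x$, integration by parts gives
$$\mathbb E\,\psi(x+\lambda_iE_i)-\psi(x)=\lambda_i\,\mathbb E\,\psi'(x+\lambda_iE_i).$$
Applying this to $\psi(x)=(x-(t-s))^+$ and telescoping, we get $\sum_{i=n}^k\lambda_i\mathbb P(S_{i,k}>t-s)=\mathbb EY^-$. Consequently,
$$\|U_d(t,s)u-U(t,s)u\|\le a_0\,\mathbb E|Y|+\mathbb E\int_0^{|Y|}\omega(\xi)\,d\xi+\sum_{i=n}^k\lambda_i\,\mathbb E\,\omega(|Z_i|).$$

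Now $\mathbb EY=(t-\sigma_k)-(s-\sigma_{n-1})$ and $\mathbb EZ_i=(t-\sigma_k)-\lambda_i$. Their squares, and also the variances of $Y$ and $Z_i$, are bounded by $\tau_n$ and $\tau_i$, respectively. Thus $\mathbb EY^2\le h_n^2$ and $\mathbb EZ_i^2\le h_i^2$.

The first term above is at most $a_0h_n$. The second is at most $\frac32h_n\omega(h_n)$, because $\omega(\xi)\le\omega(h_n)(1+\xi/h_n)$. Finally, $\mathbb E\,\omega(|Z_i|)\le\omega(h_i)$ by Jensen's inequality. ∎

**Proof of Corollary 4.6 b).** Assign the time $\sigma_k$ to the index $k$ and the time $s$ to the index $\hat s$. Let $\theta$ be $\omega_1$ of the distance between the assigned times, and let $a\equiv1$. Take the operators given by Theorem 4.5 c), and set $A(s)=A_{\hat s}$. This family has modulus $\omega$, and $A_k=A(\sigma_k)$ because their $\rho$-distance is zero.

Since $\theta\le1$, equality holds in (4.4). Also $\theta_i(s)\ge\omega_1(|s-\sigma_i|)$ for every real $s$. Hence
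$$\|U_d(\sigma_k,0)u-U(\sigma_k,0)u\|\ge\sum_{i=1}^k\lambda_i\,\mathbb E\,\omega_1(|Z_i|),\qquad Z_i=\lambda_i+\sum_{j=i}^k\lambda_j(E_j-1).$$

Put $s_i^2=\sum_{j=i}^k\lambda_j^2$. Then $\mathbb EZ_i^2\ge s_i^2$ and
$$\mathbb E(Z_i-\lambda_i)^4=3s_i^4+6\sum_{j=i}^k\lambda_j^4\le9s_i^4.$$
By Minkowski's inequality, $\mathbb EZ_i^4\le(1+\sqrt3)^4s_i^4\le56s_i^4$. The Paley–Zygmund inequality now gives
$$\mathbb P\big(|Z_i|\ge s_i/2\big)\ge\frac9{16\cdot56}>\frac1{100}.$$
Since $\omega_1(s_i/2)\ge\omega_1(s_i)/2$, the result follows. ∎
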